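\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\wF}{\widetilde F}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Strong and structural stability of cardinality-constrained\\ optimization problems without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize Kojima's strong stability for M-stationary points of cardinality-constrained optimization problems (CCOP) without assuming any constraint qualification. The characterization by L\"ammel and Shikhman requires linear independence of the active gradients. We show that strong stability forces the Mangasarian-Fromovitz condition CC-MFCQ. If the cardinality constraint is inactive, it also forces the multipliers of all zero entries to keep a strict sign on the whole multiplier polytope. Together with Kojima's second-order condition, these properties are sufficient. Moreover, continuous dependence on the data follows from local existence and uniqueness alone. We then prove the global counterpart. A CCOP with compact feasible set is structurally stable if and only if CC-MFCQ holds at all feasible points and its M-stationary points are strongly stable with distinct values. As a consequence, cell-attachment extends from nondegenerate to all strongly stable M-stationary points.
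\end{abstract}

\noindent{\bf Keywords: cardinality constraint, M-stationarity, strong stability, structural stability, Mangasarian-Fromovitz constraint qualification, Morse theory}

\medskip
\noindent{\bf MSC-classification: 90C26, 90C31, 90C46}

\section{Introduction}

The subject of this paper is the cardinality-constrained optimization problem
\[
\mbox{CCOP}(F):\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad
x\in M=\left\{x\in\R^n \,\middle|\, h(x)=0,\ g(x)\ge0,\ \|x\|_0\le s\right\}.
\]
Here $\|x\|_0$ is the number of nonzero entries of $x$, and $s\in\{0,\ldots,n-1\}$. The data $F=(f,h,g)$ consist of finitely many $C^2$-functions on $\R^n$, with $h=(h_p,p\in P)$ and $g=(g_q,q\in Q)$.

A stationary point is strongly stable in the sense of \cite{Ko} if it survives all small $C^2$-perturbations of the data, stays locally unique, and moves continuously. \citet[Theorem~5]{LS} characterized the strongly stable M-stationary points of CCOP among those satisfying the linear independence constraint qualification CC-LICQ. Their theorem does not decide which of the singularities violating CC-LICQ are stable. At such points the multipliers may be nonunique or unbounded. Moreover, the constraints may become inconsistent on the support of the point while remaining consistent on larger supports.

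We obtain the following results.
\begin{itemize}
\item[(i)] Strong stability of an arbitrary M-stationary point is equivalent to three conditions on the first and second derivatives of the data, see Theorem~\ref{thm:main}. These are (SS1) CC-MFCQ, (SS2) if the cardinality constraint is inactive, nonvanishing of the multipliers of the zero entries for \emph{every} choice of multipliers, and (SS3) Kojima's second-order condition. The continuity requirement in the definition of strong stability is redundant.
\item[(ii)] For compact $M$ we characterize structural stability, that is, the persistence of the whole family of lower level sets up to homeomorphisms, see Theorem~\ref{thm:struct}. Persistence up to homotopy equivalence turns out to be the same property.
\item[(iii)] Deformation and cell-attachment hold with CC-MFCQ in place of CC-LICQ, and with strong stability in place of nondegeneracy, see Lemma~\ref{lem:def} and Theorem~\ref{thm:cell}.
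\end{itemize}

We briefly place these results in the literature. M-stationarity for CCOP is due to \cite{BKS}, and CC-LICQ and CC-MFCQ are taken from \cite{CKS}. \cite{BS} proved local uniqueness of M-stationary points for fixed data. The closest earlier work is \cite{LS}, whose characterization is the CC-LICQ case of Theorem~\ref{thm:main}. For nonlinear programs, \cite{Ko} characterized strong stability under MFCQ, and \cite{GJ06} proved that MFCQ is necessary; see \cite{DGGR} for semi-infinite programs. If $\|\bar x\|_0=s$, then CCOP is a nonlinear program near $\bar x$, and the characterization by SS1--SS3 follows from the first two of these papers. The new case is $\|\bar x\|_0<s$, where several branches of the feasible set meet. For complementarity constraints, strong stability was characterized under linear independence by \cite{JSS} and under a Mangasarian-Fromovitz type condition by \cite{HR}. The model for Theorem~\ref{thm:struct} is the characterization of structurally stable nonlinear programs by \cite{GJ87} and \cite{JW}; see also \cite{GJR} for Morse theory under MFCQ. We are not aware of an earlier version for CCOP.

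Section~\ref{sec:cq} collects properties of CC-MFCQ and two perturbation lemmas. Strong stability is characterized in Section~\ref{sec:ss}. Section~\ref{sec:glob} treats structural stability and cell-attachment.

We write $|\cdot|$ for the Euclidean norm and for the size of a finite set, and $B(\bar x,r)$ for the closed ball. The support of $x$ is $I_1(x)$, its complement is $I_0(x)$, and $Q_0(x)=\{q\in Q\,|\,g_q(x)=0\}$. For $J\subset\{1,\ldots,n\}$, the space $\R^J$ is spanned by the coordinate vectors $e_i$, $i\in J$, and $\nabla_J$ is the gradient with respect to $x_J$. A mapping \emph{preserves supports} if each point has the same support as its image. A quadratic form on $\{0\}$ counts as positive definite with determinant one.

\section{Mangasarian-Fromovitz constraint qualification}\label{sec:cq}

Since no constraint qualification is assumed, we also need Fritz John points.

\begin{definition}[Fritz John points and M-stationarity]
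A point $x\in M$ is a Fritz John (FJ) point if there is an FJ multiplier $(\alpha,\lambda,\mu)\ne0$ with $\alpha\ge0$, $\mu\ge0$ and $\mu_qg_q(x)=0$, $q\in Q$, such that
\begin{equation}\label{eq:gamma}
\gamma=\alpha\nabla f(x)-\sum_{p\in P}\lambda_p\nabla h_p(x)-\sum_{q\in Q}\mu_q\nabla g_q(x)
\end{equation}
satisfies $\gamma_ix_i=0$ for all $i$. If $\alpha=1$ is possible, then $x$ is M-stationary, and $(\lambda,\mu,\gamma)$ is called a multiplier of $x$.
\end{definition}

\begin{definition}[CC-LICQ and CC-MFCQ, \cite{CKS}]
Let $x\in M$ and $I=I_1(x)$. CC-LICQ holds at $x$ if $\nabla_Ih_p(x)$, $p\in P$, and $\nabla_Ig_q(x)$, $q\in Q_0(x)$, are linearly independent. CC-MFCQ holds at $x$ if there is no FJ multiplier with $\alpha=0$.
\end{definition}

Thus a feasible point violating CC-MFCQ is an FJ point, and an FJ point satisfying CC-MFCQ is M-stationary. We compare CCOP with the following nonlinear programs in the variables $x_J$:
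\[
\NLP_J(F):\quad\min_{x\in\R^J}\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\ g(x)\ge0 .
\]

\begin{lemma}[Basic properties]\label{lem:basic}\leavevmode
\begin{itemize}
\item[(a)] Let $|J|\le s$. FJ points of $\NLP_J$ are FJ points of CCOP, and Karush-Kuhn-Tucker (KKT) points of $\NLP_J$ are M-stationary. The converse statements hold for points with support $J$.
\item[(b)] Let $x^\nu\to x$ be FJ points for data $F^\nu$ whose values and gradients at $x^\nu$ tend to those of $F$ at $x$. Then $x\in M$, and every accumulation point of FJ multipliers of $x^\nu$ of norm one is an FJ multiplier of $x$. It has $\gamma_i=0$ if $x_i^\nu\ne0$ for all $\nu$.
\item[(c)] If CC-MFCQ holds at $x\in M$, there is a $C^1$-vector field $V$ near $x$ whose flow preserves $h$ and supports, with $Dg_q(x)V(x)>0$ for $q\in Q_0(x)$. If $x$ is not an FJ point, we can also achieve $Df(x)V(x)<0$.
\end{itemize}
\end{lemma}

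\begin{proof}
Part (a) restates the definitions, and (b) follows by passing to the limit. For (c), put $I=I_1(x)$. The vectors $\nabla_Ih_p(x)$ are linearly independent, and Motzkin's theorem gives $\xi\in\R^I\cap\ker Dh(x)$ satisfying the required inequalities. For $x'$ near $x$, let $V(x')$ be the orthogonal projection of $\xi$ onto $\R^I\cap\ker Dh(x')$.
\end{proof}

In the next two lemmas, a \emph{small perturbation} adds polynomials of degree at most two with arbitrarily small coefficients to the data. By means of a cut-off function, it can be confined to any given neighborhood of $\bar x$.

A KKT point is \emph{nondegenerate} if LICQ and strict complementarity hold and the Hessian of the Lagrange function is nonsingular on the tangent space of the active constraints. By the implicit function theorem, such a point persists under all sufficiently small $C^2$-perturbations, with the same active constraints.

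\begin{lemma}[Regularization]\label{lem:reg}
Let $\bar x$ be an FJ point of $\NLP_J$. A small perturbation makes $\bar x$ a KKT point of $\NLP_J$. If $|P|\le|J|$, a small perturbation makes it a nondegenerate KKT point.
\end{lemma}

\begin{proof}
If $\alpha>0$, then $\bar x$ is already a KKT point. Otherwise, choose a constraint with multiplier $\beta\neq0$ and add $\varepsilon\beta^{-1}Df(\bar x)(x-\bar x)$ to it. Then $(\varepsilon,\lambda,\mu)$ is an FJ multiplier. This proves the first claim.

Now let $(\lambda,\mu)$ be a KKT multiplier and $|P|\le|J|$. Add $A(x-\bar x)$ to $h$ and $\lambda^TA(x-\bar x)$ to $f$, where the small matrix $A$ makes the $\nabla_Jh_p(\bar x)$ linearly independent. Then $\bar x$ remains a KKT point. Choose a KKT multiplier for which $Q_*=\{q\,|\,\mu_q>0\}$ is minimal. A nontrivial linear relation among the $\nabla_Jh_p(\bar x)$ and $\nabla_Jg_q(\bar x)$, $q\in Q_*$, would involve some $g_q$. Adding a suitable multiple of it to $(\lambda,\mu)$ would keep $\mu\ge0$ and reduce $Q_*$. Hence these gradients are independent. It remains to add small positive constants to the $g_q$, $q\notin Q_*$, and a suitable small multiple of $|x-\bar x|^2$ to $f$.
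\end{proof}

The second lemma describes the simplest failure of linear independence. It corresponds to Type~4 in the classification of \cite{JJT}.

\begin{lemma}[Fold]\label{lem:fold}
Let $f,c_1,\ldots,c_m$ be $C^2$-functions on $\R^k$ with $1\le m\le k$ and $c(\bar x)=0$. Suppose that $\nabla c_2(\bar x),\ldots,\nabla c_m(\bar x)$ are linearly independent and that $\nabla c_1(\bar x)$ lies in their span. Put
\[
\Gamma=\left\{x\,\middle|\,c_2(x)=\ldots=c_m(x)=0,\ \nabla f(x),\nabla c_1(x),\ldots,\nabla c_m(x)\mbox{ are linearly dependent}\right\}.
\]
After a small perturbation of $f$ and $c_1$ which keeps $c_1(\bar x)$ and $\nabla c_1(\bar x)$, there is $\sigma\in\{-1,1\}$ such that:
\begin{itemize}
\item[(a)] $\nabla f(\bar x)$ is not in the span of $\nabla c_1(\bar x),\ldots,\nabla c_m(\bar x)$;
\item[(b)] $\sigma c_1\ge0$ on $\Gamma$ near $\bar x$;
\item[(c)] for small $\varepsilon>0$, the equation $c_1=\sigma\varepsilon$ has two solutions in $\Gamma$ which tend to $\bar x$ as $\varepsilon\to0$.
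\end{itemize}
\end{lemma}

\begin{proof}
Near $\bar x$, the equations $c_2=\ldots=c_m=0$ define a $C^2$-manifold of positive dimension. Restrict $f$ and $c_1$ to it and use coordinates $y$ centered at $\bar x$. Then $\nabla c_1(0)=0$. Adding a small multiple of $|x-\bar x|^2$ to $c_1$ makes $H=D^2c_1(0)$ nonsingular. Adding a small linear function to $f$ then gives
\[
\vartheta=\nabla f(0)^TH^{-1}\nabla f(0)\ne0 .
\]
In particular, (a) holds. Locally, $\Gamma$ consists of the solutions of $\nabla c_1(y)=\alpha\nabla f(y)$ with small $\alpha\in\R$. By the implicit function theorem they form a curve $y(\alpha)=\alpha H^{-1}\nabla f(0)+o(\alpha)$, and $c_1(y(\alpha))=\vartheta\alpha^2/2+o(\alpha^2)$. Take $\sigma=\operatorname{sign}\vartheta$.
\end{proof}

\section{Strongly stable M-stationary points}\label{sec:ss}

In this section we fix $\bar x\in M$ and write $I=I_1(\bar x)$, $k=|I|$ and $Q_0=Q_0(\bar x)$. Let $\|F\|_r$ be the maximal modulus of the components of $F$ and of their partial derivatives up to order two on $B(\bar x,r)$.

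\begin{definition}[Strong stability, \cite{Ko,LS}]\label{def:ss}
An M-stationary point $\bar x$ is strongly stable if there is $r>0$ with the following property. For each $\varepsilon\in(0,r]$ there is $\delta>0$ such that, whenever $\|\wF-F\|_r\le\delta$, the problem CCOP$(\wF)$ has exactly one M-stationary point in $B(\bar x,r)$, and this point lies in $B(\bar x,\varepsilon)$.
\end{definition}

Strong stability of KKT points is defined in the same way. We shall use the standard extension of $C^2$-functions by reflection across a sphere:
\begin{itemize}
\item[(E)] Each $C^2$-function $\Delta$ agrees on $B(\bar x,r)$ with a $C^2$-function supported in $B(\bar x,2r)$ whose $C^2$-norm is at most $C_r\|\Delta\|_r$, with $C_r$ independent of $\Delta$.
\end{itemize}
In particular, the radius in Definition~\ref{def:ss} may be decreased.

For a multiplier $(\lambda,\mu,\gamma)$ of $\bar x$ we put
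\[
L(x)=f(x)-\lambda^Th(x)-\mu^Tg(x)-\gamma^Tx,\qquad Q_+(\mu)=\{q\in Q\,|\,\mu_q>0\},
\]
and for $Q_*\subset Q_0$ we put
\[
\T(Q_*)=\left\{\xi\in\R^I\,\middle|\,Dh(\bar x)\xi=0,\ Dg_q(\bar x)\xi=0,\ q\in Q_*\right\}.
\]
The conditions for stability are:
\begin{itemize}
\item[] SS1: CC-MFCQ holds at $\bar x$.
\item[] SS2: If $k<s$, then $\gamma_i\ne0$ for every multiplier $(\lambda,\mu,\gamma)$ and every $i\in I_0(\bar x)$.
\item[] SS3: If CC-LICQ holds at $\bar x$, then the restrictions $D^2L(\bar x)|_{\T(Q_*)}$, $Q_+(\mu)\subset Q_*\subset Q_0$, have nonzero determinants of a common sign. If CC-LICQ fails, then $D^2L(\bar x)|_{\T(Q_+(\mu))}$ is positive definite for every multiplier $(\lambda,\mu,\gamma)$.
\end{itemize}

\begin{theorem}[Characterization of strong stability]\label{thm:main}
Let $\bar x$ be an M-stationary point or, more generally, an FJ point of CCOP$(F)$. The following are equivalent:
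\begin{itemize}
\item[(i)] $\bar x$ is a strongly stable M-stationary point.
\item[(ii)] There are $r,\delta>0$ such that CCOP$(\wF)$ has exactly one M-stationary point in $B(\bar x,r)$ whenever $\|\wF-F\|_r<\delta$.
\item[(iii)] There are $r,\delta>0$ such that CCOP$(\wF)$ has exactly one FJ point in $B(\bar x,r)$ whenever $\|\wF-F\|_r<\delta$.
\item[(iv)] SS1, SS2 and SS3 hold.
\end{itemize}
\end{theorem}

Under CC-LICQ the multiplier is unique, and SS2 is the condition ND3 of \cite{LS}. Assertion (iii) is needed in Section~\ref{sec:glob}.

The proof uses Kojima's theorem, which we state in our notation. Note that LICQ and MFCQ for $\NLP_I$ at $\bar x$ are CC-LICQ and CC-MFCQ.

\begin{proposition}[Nonlinear programs, \cite{Ko}]\label{prop:kojima}
A KKT point $\bar x$ of the nonlinear program $\NLP_I$ which satisfies MFCQ is strongly stable for $\NLP_I$ if and only if SS3 holds.
\end{proposition}

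The case without LICQ is Theorem~7.2 of \cite{Ko}. The next lemma links $\NLP_I$ to CCOP.

\begin{lemma}[Constant support]\label{lem:red}
Assume SS1 and SS2. There are $r_0,\delta_0>0$ such that, for $r\le r_0$ and $\|\wF-F\|_r\le\delta_0$, each FJ point of CCOP$(\wF)$ in $B(\bar x,r)$ has support $I$ and satisfies CC-MFCQ. Hence, within this ball, the FJ points of CCOP$(\wF)$, its M-stationary points, and the KKT points of $\NLP_I(\wF)$ coincide.
\end{lemma}

\begin{proof}
The support of a point near $\bar x$ contains $I$. For a feasible point it can be larger only if $k<s$. If the first claim failed, Lemma~\ref{lem:basic}(b) would give an FJ multiplier of $\bar x$ with $\alpha=0$, or, with $k<s$, one with $\gamma_i=0$ for some $i\notin I$. This contradicts SS1 or SS2. The second claim follows from Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (iv)$\Rightarrow$(i) follows from Proposition~\ref{prop:kojima} and Lemma~\ref{lem:red}, and (i)$\Rightarrow$(ii) is trivial.

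Assume (ii), and let $\|\wF-F\|_r<\delta$. Then $\wF$ has at least one FJ point in $B(\bar x,r)$. If it had two, we could apply Lemma~\ref{lem:reg} in disjoint neighborhoods, with $J$ the respective support, and make both M-stationary. This contradicts (ii), so (iii) holds.

It remains to prove (iii)$\Rightarrow$(iv). Let $\mathcal U$ be the open set of data in (iii), and let $x(\wF)$ be the FJ point of $\wF\in\mathcal U$ in $B(\bar x,r)$. By Lemma~\ref{lem:basic}(b) and compactness of the ball, $x(\cdot)$ is continuous. We prove Steps 1--3 for \emph{all} $F\in\mathcal U$ with $x(F)=\bar x$. In deriving a contradiction we may therefore replace $F$ by any small perturbation for which $\bar x$ is still an FJ point.

\step{Step 1. The vectors $\nabla_Ih_p(\bar x)$, $p\in P$, are linearly independent.}
Suppose not. Then $\bar x$ remains an FJ point if positive constants are added to all $g_q$. So we may assume $Q_0=\emptyset$. There are three cases.
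\begin{itemize}
\item $|P|>s$. The image of $\{x\,|\,\|x\|_0\le s\}$ under $h$ is a null set in $\R^{|P|}$. For a small $\beta$ outside this set, replacing $h$ by $h-\beta$ makes the problem infeasible. This contradicts (iii).
\item $k<|P|\le s$. Since $s<n$, there are two different sets $J_1,J_2\supset I$ of size $|P|$. After adding a small term $A(x-\bar x)$ to $h$, the restrictions of $h$ to $\R^{J_1}$ and $\R^{J_2}$ are local diffeomorphisms at $\bar x$. Choose a small $\beta$ outside the null set $h(\R^{J_1\cap J_2})$. Then $h=\beta$ has solutions $x^1\in\R^{J_1}$ and $x^2\in\R^{J_2}$ near $\bar x$, and $x^1\ne x^2$. For the data $(f,h-\beta,g)$, each $x^j$ is a KKT point of $\NLP_{J_j}$, because the $\nabla_{J_j}h_p(x^j)$ form a basis. This contradicts (iii).
\item $|P|\le k$. After adding a small term $A(x-\bar x)$ to $h$, the $\nabla_Ih_p(\bar x)$ have rank exactly $|P|-1$. Apply Lemma~\ref{lem:fold} on $\R^I$ to the suitably numbered $h_p$. By its part (c), subtracting $\sigma\varepsilon$ from $h_1$ produces two FJ points near $\bar x$. This again contradicts (iii).
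\end{itemize}

\step{Step 2. If $k<s$ and $i\notin I$, then no FJ multiplier of $\bar x$ has $\gamma_i=0$.}
Otherwise $\bar x$ is an FJ point of $\NLP_J$ for $J=I\cup\{i\}$, and $|J|\le s$. Step~1 gives $|P|\le k$. By Lemma~\ref{lem:reg} we may assume that $\bar x$ is a nondegenerate KKT point of $\NLP_J$, with multiplier $(\lambda,\mu)$. This KKT point persists, and it is an FJ point of CCOP. By uniqueness, for all $\wF$ near $F$,
\begin{equation}\label{eq:persist}
x(\wF)\mbox{ is a KKT point of }\NLP_J(\wF)\mbox{ with active set }Q_0 .
\end{equation}
Consider the vectors $\nabla_Ih_p(\bar x)$, $p\in P$, and $\nabla_Ig_q(\bar x)$, $q\in Q_0$.

If they are linearly independent, add $\varepsilon x_i$ to $f$. Then $\bar x$ remains M-stationary, so $x(\wF)=\bar x$. Its unique multiplier has $\gamma_i=\varepsilon$. Hence $\bar x$ is not a KKT point of $\NLP_J(\wF)$, contrary to (\ref{eq:persist}).

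If they are linearly dependent, a nontrivial relation involves some $g_q$, by Step~1. Adding a suitable multiple of it to $(\lambda,\mu)$ gives a KKT multiplier for $\NLP_I$ with $\mu_{q}=0$ for some $q\in Q_0$. Add $\varepsilon>0$ to this $g_q$. Again $\bar x$ remains M-stationary, so $x(\wF)=\bar x$. But $q$ is now inactive, contrary to (\ref{eq:persist}). This proves Step~2.

As a consequence,
\begin{equation}\label{eq:support}
x(\wF)\in\R^I\quad\mbox{for all $\wF$ near $F$.}
\end{equation}
Indeed, for $k=s$ this follows from the continuity of $x(\cdot)$. For $k<s$ it follows from Step~2 and Lemma~\ref{lem:basic}(b).

\step{Step 3. CC-MFCQ holds at $\bar x$.}
Otherwise, choose an FJ multiplier $(0,\lambda,\mu)$ whose set of positive $\mu_q$ is minimal. This set is nonempty by Step~1. After adding positive constants to the other $g_q$, it equals $Q_0$.

Every linear relation $(\lambda',\mu')$ among the $m=|P|+|Q_0|$ vectors $\nabla_Ih_p(\bar x)$ and $\nabla_Ig_q(\bar x)$, $q\in Q_0$, is a multiple of $(\lambda,\mu)$. If not, then $\mu'$ is not a multiple of $\mu$ by Step~1, and a suitable combination contradicts minimality. Hence $m\le k+1$. Fix $q^*\in Q_0$. The $m-1$ vectors other than $\nabla_Ig_{q^*}(\bar x)$ are linearly independent.
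\begin{itemize}
\item $m=k+1$. The functions $h_p$ and $g_q$, $q\in Q_0\setminus\{q^*\}$, are local coordinates on $\R^I$. In these coordinates, the derivative of $g_{q^*}$ with respect to $g_q$ at $\bar x$ is $-\mu_q/\mu_{q^*}<0$. Thus $g_{q^*}\le0$ at all points of $\R^I$ near $\bar x$ which satisfy the other constraints. After subtracting $\varepsilon>0$ from $g_{q^*}$, a fixed neighborhood of $\bar x$ contains no feasible point in $\R^I$. This contradicts (\ref{eq:support}) and the continuity of $x(\cdot)$.
\item $m\le k$. Apply Lemma~\ref{lem:fold} on $\R^I$ to the active constraints, with $c_1=g_{q^*}$. By its part (a), all FJ multipliers of $\bar x$ are positive multiples of $(0,\lambda,\mu)$. By Lemma~\ref{lem:basic}(b), the active set at $x(\wF)$ is therefore $Q_0$ for all $\wF$ near $F$. Now add $\sigma\varepsilon$ to $g_{q^*}$. In view of (\ref{eq:support}), we get $x(\wF)\in\Gamma$ and $\sigma c_1(x(\wF))=-\varepsilon$. This contradicts Lemma~\ref{lem:fold}(b).
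\end{itemize}

\step{Step 4.} We return to the original data. Steps~3 and 2 give SS1 and SS2. Every perturbation of $\NLP_I$ is induced by adding functions of $x_I$ to $F$. By (E), Lemma~\ref{lem:red} and the continuity of $x(\cdot)$, the point $\bar x$ is strongly stable for $\NLP_I$. Proposition~\ref{prop:kojima} gives SS3.
\end{proof}

\begin{remark}[Finite test]
Under SS1 the multipliers form a polytope, and it suffices to inspect its vertices. For $k<s$, SS2 says that each $\gamma_i$, $i\notin I$, has one and the same strict sign at all vertices. If a multiplier is a convex combination of vertices with positive weights, then its space $\T(Q_+(\mu))$ is contained in those of these vertices, and $D^2L(\bar x)$ is the same convex combination. Hence positive definiteness in SS3 also needs to be checked only at the vertices.
\end{remark}

\begin{remark}[Quadratic index]\label{rem:index}
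At a strongly stable point, all forms $D^2L(\bar x)|_{\T(Q_*)}$ with $Q_+(\mu)\subset Q_*\subset Q_0$ are nonsingular and have the same number of negative eigenvalues. We denote this number by $QI$. If CC-LICQ fails, the claim is clear and $QI=0$. Under CC-LICQ, adding one index to $Q_*$ changes the number of negative eigenvalues by at most one, and SS3 fixes its parity.
\end{remark}

\begin{corollary}[Strongly stable minimizers]
An M-stationary point $\bar x$ is a strongly stable local minimizer if and only if CC-MFCQ holds, $\|\bar x\|_0=s$, and $D^2L(\bar x)|_{\T(Q_+(\mu))}$ is positive definite for every multiplier.
\end{corollary}

\begin{proof}
A local minimizer with $k<s$ is an FJ point of $\NLP_{I\cup\{i\}}$ for $i\notin I$, which is incompatible with SS1 and SS2. For $k=s$, CCOP coincides locally with $\NLP_I$. The claim now follows from Theorem~\ref{thm:main}, Remark~\ref{rem:index}, the second-order necessary condition under LICQ, and the second-order sufficient condition for $\NLP_I$.
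\end{proof}

The following example contains stable points violating CC-LICQ. It also shows that nonvanishing of the $\gamma_i$ at the vertices is not enough.

\begin{example}[Nonunique multipliers]
Let $n=3$, $s=2$, $\bar x=(1,0,0)$, $P=\emptyset$, and
\[
f=x_1,\qquad g_1=x_1-1+x_2+x_3,\qquad g_2=x_1-1+\theta x_2+x_3 .
\]
CC-MFCQ holds and CC-LICQ fails. The multipliers are given by $\mu\ge0$, $\mu_1+\mu_2=1$, $\gamma_2=-\mu_1-\theta\mu_2$ and $\gamma_3=-1$. All spaces $\T(Q_+(\mu))$ are trivial. Thus $\bar x$ is strongly stable if and only if $\theta>0$. For $\theta=-1$, only the multiplier $\mu=(1/2,1/2)$ violates SS2. Adding $2\varepsilon$ to $g_2$ then yields the two M-stationary points $\bar x$ and $(1-\varepsilon,\varepsilon,0)$.
\end{example}

\section{Global aspects}\label{sec:glob}

We put $M^t=\{x\in M\,|\,f(x)\le t\}$ and $M_a^b=\{x\in M\,|\,a\le f(x)\le b\}$. The corresponding sets for $\wF$ carry a tilde. Closeness of data now refers to the strong (Whitney) $C^2$-topology $C^2_s$. If $M$ is compact, then the feasible sets of all data in a suitable convex $C^2_s$-neighborhood of $F$ lie in a prescribed neighborhood of $M$.

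\begin{definition}[Structural stability, cf. \cite{GJ87}]
CCOP$(F)$ is structurally stable if, for each $\wF$ in some $C_s^2$-neighborhood of $F$, there are an increasing homeomorphism $\psi$ of $\R$ and homeomorphisms $\Phi_t$ of $\R^n$, with $\Phi_t(x)$ continuous in $(t,x)$, such that for all $t\in\R$
\begin{equation}\label{eq:equiv}
\Phi_t(M^t)=\widetilde M^{\psi(t)} .
\end{equation}
\end{definition}

\begin{theorem}[Characterization of structural stability]\label{thm:struct}
Let $M$ be compact. The following are equivalent:
\begin{itemize}
\item[(i)] CCOP$(F)$ is structurally stable.
\item[(ii)] For each $\wF$ in some $C_s^2$-neighborhood of $F$ there is an increasing homeomorphism $\psi$ of $\R$ such that $M^t$ and $\widetilde M^{\psi(t)}$ are homotopy equivalent for all $t$.
\item[(iii)] CC-MFCQ holds at all feasible points, all M-stationary points are strongly stable, and different M-stationary points have different values of $f$.
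\end{itemize}
\end{theorem}

We begin with the tools for necessity. An M-stationary point is \emph{nondegenerate} if CC-LICQ and SS2 hold, $Q_+(\mu)=Q_0$, and $D^2L(\bar x)|_{\T(Q_0)}$ is nonsingular. Such a point is strongly stable. We call data \emph{regular} if CC-LICQ holds at all feasible points and all M-stationary points are nondegenerate.

\begin{proposition}[General position, \cite{LS}, Theorems 1, 2 and 7]\label{prop:LS}
Regular data are $C^2_s$-dense. Let $F$ be regular with compact $M$, and let $M_a^b$ contain exactly one M-stationary point $\bar x$, with $a<f(\bar x)<b$ and $\|\bar x\|_0=k$. Then $M^b$ has the homotopy type of $M^a$ with $\binom{n-k-1}{s-k}$ cells of dimension $s-k+QI$ attached.
\end{proposition}

\begin{lemma}[Deformation]\label{lem:def}
Let $M$ be compact. If $M_a^b$ contains no FJ point, then $M^a$ is a strong deformation retract of $M^b$.
\end{lemma}

\begin{proof}
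Glue the fields of Lemma~\ref{lem:basic}(c) by a partition of unity. We obtain a compactly supported $C^1$-field $V$ whose flow preserves $h$ and supports, such that on $M_a^b$ we have $Df\,V<0$ and $Dg_q\,V>0$ for active $q$. By compactness, a trajectory starting in $M_a^b$ stays there until it crosses the level $a$, which happens transversally and in finite time. The crossing time is therefore continuous. Following the flow up to this time gives the deformation.
\end{proof}

For sufficiency we need an isotopy lemma with a control function $\pi$, whose zeros will be the stationary points at their own levels. Such functions are familiar from Thom--Mather theory. The gluing at the end of the proof is the classical covering homotopy argument, see \cite{Hu}.

Let $\Sigma\subset\R^n$ be compact, let $T\subset\R$ be a closed interval, and let $\pi:\R^n\times\R\to[0,\infty)$ be continuous. For $u\in[0,1]$, let $G_u$ be the minimum of finitely many $C^1$-functions $G_{u,l}(x,t)$, whose values and gradients are continuous in $(x,t,u)$. Put
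\[
\Omega=\{p\in\R^n\times T\,|\,\pi(p)>0\},\qquad E_u=\{p\in\Omega\cap(\Sigma\times T)\,|\,G_u(p)\ge0\}.
\]
A $C^1$-field with compact support in $\{\pi>0\}$ is \emph{admissible} if its flow preserves $t$, $\pi$ and $\Sigma\times\R$. Admissible fields are closed under multiplication by $C^1$-functions and, by the Lie--Trotter product formula, under addition. A field $V$ is \emph{inward} at a zero $p$ of $G_u$ if $DG_{u,l}(p)V(p)>0$ whenever $G_{u,l}(p)=0$.

\begin{lemma}[Controlled isotopy]\label{lem:iso}
Suppose that, for each $u$ and each zero $p\in\Omega\cap(\Sigma\times T)$ of $G_u$, some admissible field is inward at $p$. Then a homeomorphism of $\Omega$ preserving $\pi$ and $t$ maps $E_0$ onto $E_1$.
\end{lemma}

\begin{proof}
Write $\Pi=(\pi,t)$. Fix $\beta\in(0,\infty)\times T$ and $u_0\in[0,1]$. The zeros of $G_{u_0}$ in $(\Sigma\times T)\cap\Pi^{-1}(\beta)$ form a compact set $K_0$. A partition of unity gives an admissible field which is inward on $K_0$. Let $\varphi_\tau$ be its flow. After scaling the field, there is an open set $O\supset K_0$ in which $G_u$ grows along the flow at a rate of at least $2$, for all $u$ near $u_0$. Choose a smooth $\chi$ with values in $[0,1]$ and compact support in $O$, equal to one near $K_0$. For $u$ near $u_0$, the function
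\[
H_u=(1-\chi)G_{u_0}+\chi G_u
\]
grows along the flow in $O$ at a rate of at least $1$.

Choose $\eta>0$ with $\varphi_\tau(\operatorname{supp}\chi)\subset O$ for $|\tau|\le\eta$, and let $u$ be so close to $u_0$ that $|H_u-H_{u_0}|<\eta$. For $p\in\operatorname{supp}\chi$ there is a unique $\tau\in(-\eta,\eta)$ with $H_u(\varphi_\tau(p))=H_{u_0}(p)$. It is continuous in $(p,u)$ and vanishes if $\chi(p)=0$. Extend it by zero and put $\Theta_u(p)=\varphi_\tau(p)$. Exchanging $H_u$ and $H_{u_0}$ gives the inverse mapping. So $\Theta_u$ is a homeomorphism of $\Omega$ which preserves $\Pi$ and $\Sigma\times T$.

At points $p\in\Sigma\times T$ with $\Pi(p)$ near $\beta$, and for $u$ near $u_0$, the functions $H_u$ and $G_u$ have the same sign. Indeed, counterexamples would accumulate at $K_0$, near which $H_u=G_u$. Thus $\Theta_u$ maps $E_{u_0}$ onto $E_u$ over a neighborhood of $\beta$.

Cover $[0,1]$ by finitely many such intervals and compose. For each $\beta$ we get a neighborhood $U$ and $\Pi$-preserving homeomorphisms $\Theta^U_u$, $u\in[0,1]$, which map $E_0$ onto $E_u$ over $U$. They and their inverses are continuous in $(p,u)$. Take a locally finite partition of unity $\phi_1,\phi_2,\ldots$ on $(0,\infty)\times T$, where $\phi_j$ is supported in such a neighborhood $U_j$. Put $u_j=\sum_{i\le j}\phi_i$, and define $\Xi_j$ on each fiber $\Pi^{-1}(\beta)$ by
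\[
\Xi_j=\Theta^{U_j}_{u_j(\beta)}\circ\left(\Theta^{U_j}_{u_{j-1}(\beta)}\right)^{-1}.
\]
This is a homeomorphism of $\Omega$. Over $\beta$ it maps $E_{u_{j-1}(\beta)}$ onto $E_{u_j(\beta)}$, and it is the identity there if $\phi_j(\beta)=0$. The locally finite composition $\cdots\circ\Xi_2\circ\Xi_1$ is the required homeomorphism.
\end{proof}

\begin{proposition}[Persistence of lower level sets]\label{prop:suff}
Let $M$ be compact, let CC-MFCQ hold on $M$, and let $T=\R$ or $T=[a,b]$. Suppose that the M-stationary points with values in $T$ are strongly stable, and that their values are distinct and interior to $T$. Then, for all $\wF$ near $F$, there are $\psi$ and $\Phi_t$, $t\in T$, as in (\ref{eq:equiv}). If $T=[a,b]$, then $\psi$ fixes $a$ and $b$.
\end{proposition}

\begin{proof}
The M-stationary points with values in $T$ form a compact discrete set $\{x^1,\ldots,x^m\}$. Let $c_j=f(x^j)$ and $F_u=F+u(\wF-F)$, $u\in[0,1]$. All neighborhoods and cut-off functions in Steps~1 and 2 depend only on $F$, and $\wF$ is then taken sufficiently close to $F$.

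By Lemma~\ref{lem:basic}(b), CC-MFCQ holds on the feasible set of each $F_u$. By strong stability and Lemmas~\ref{lem:basic}(b) and \ref{lem:red}, the FJ points of $F_u$ with values in $T$ are exactly $m$ points $x^j(u)$. Each is close to $x^j$, has the same support, and is continuous in $u$. With smooth bump functions $\zeta_j$ having disjoint compact supports in the interior of $T$ and $\zeta_j(c_j)=1$, put
\[
\psi_u(t)=t+\sum_{j=1}^m\left(f_u(x^j(u))-c_j\right)\zeta_j(t).
\]
This is an increasing diffeomorphism with $\psi_u(T)=T$ and $\psi_u(c_j)=f_u(x^j(u))$.

\step{Step 1: Normalization.}
We compose $F_u$ twice with support-preserving $C^2$-diffeomorphisms of $\R^n$. They are $C^2$-close to the identity, depend continuously on $u$ in the $C^2$-norm, and equal the identity for $u=0$ and outside a fixed compact set. Such changes of variables preserve FJ points and CC-MFCQ, and they keep $F_u$ close to $F$.

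First, put $R(x)=\operatorname{diag}(x_1^2,\ldots,x_n^2)A(x)^T$, where $A$ is a smooth approximation of $Dh$. By CC-MFCQ, the matrix $Dh\operatorname{diag}(x_1^2,\ldots,x_n^2)Dh^T$ is positive definite on $M$. So we may assume that $Dh\,R$ is invertible near $M$. On a fixed neighborhood of $M$, the implicit function theorem gives a $C^2$-small solution $\theta_u$ of
\[
h_u\left(x+R(x)\theta_u(x)\right)=h(x).
\]
Cut off $\theta_u$ outside a smaller compact neighborhood $K$ of $M$, and compose $F_u$ with $x\mapsto x+R(x)\theta_u(x)$. This mapping multiplies each entry $x_i$ by a factor close to one, so it preserves supports. We may now assume that $h_u=h$ on $K$ and that all feasible sets lie in the interior of $K$.

Second, fix $\bar x=x^j$ and use the notation of Section~\ref{sec:ss}. Let $Q^\circ=Q_0$ if CC-LICQ holds at $\bar x$, and $Q^\circ=\emptyset$ otherwise. Choose a linear mapping $\ell$ such that
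\[
\Psi_u(x)=\left(h(x),\ \left(g_{u,q}(x)-g_{u,q}(x^j(u))\right)_{q\in Q^\circ},\ \ell(x-x^j(u)),\ x_{I_0(\bar x)}\right)
\]
is a chart near $\bar x$ for $u=0$, and hence for all $u$. The mapping $\Psi_0\circ\Psi_u^{-1}$ is $C^2$-close to the identity and leaves the first and last blocks of coordinates unchanged. Cutting off its difference from the identity, we get a diffeomorphism of $\R^n$ which preserves $h$ and supports and equals $\Psi_u^{-1}\circ\Psi_0$ near $\bar x$. After composing $F_u$ with it, we have $x^j(u)=\bar x$, and $g_{u,q}-g_q$ is constant near $\bar x$ for $q\in Q^\circ$. We do this for each $j$, in disjoint subsets of $K$.

We shall apply Lemma~\ref{lem:iso} to
\[
\Sigma=\{x\in K\,|\,h(x)=0,\ \|x\|_0\le s\},\qquad
G_u(x,t)=\min\left\{\psi_u(t)-f_u(x),\ g_{u,q}(x),\ q\in Q\right\}.
\]

\step{Step 2: Coordinates at $\bar x=x^j$.}
Write the coordinates $\Psi_0$ as $(h,y,z)$ with $z=x_{I_0(\bar x)}$, and work on $h=0$. Let $Y_-$ be a maximal subspace of $\T(Q_0)$ on which $D^2L(\bar x)$ is negative definite, viewed as a subspace of the $y$-space. It is trivial if CC-LICQ fails. Let $Y_+$ be its $D^2L(\bar x)$-orthogonal complement in the $y$-space, and write $y=(v,w)\in Y_+\times Y_-$.

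If $Y_-\ne\{0\}$, the $g_q$, $q\in Q_0$, are among the coordinates $y$. Hence they do not depend on $w$, and $D^2_{ww}f(0)$ is negative definite. In all cases, $D^2L(\bar x)$ is positive definite on $\T(Q_+(\mu))\cap Y_+$ for every multiplier, by Remark~\ref{rem:index}. Therefore the nonlinear program in $v$ obtained by setting $(w,z)=0$ has a strict local minimizer at $v=0$. This point satisfies MFCQ and is strongly stable by Proposition~\ref{prop:kojima}.

If $k<s$, then SS1 and SS2 say that $\bar x$ is not an FJ point of $\NLP_{I\cup\{i\}}$ for any $i\notin I$. So there is a vector $\xi^i$ in the $(v,w,z_i)$-space with $Df(0)\xi^i<0$ and $Dg_q(0)\xi^i>0$, $q\in Q_0$. Its $w$-component can be dropped. Its $z_i$-component is nonzero since $\bar x$ is M-stationary. We make a linear change of coordinates in which $\xi^i$ becomes the basis vector $\partial_i$ of $z_i$. Each new $z_i$ is a nonzero multiple of the old one, and the previous statements remain true.

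On a product of balls $W=\{|v|\le r,\ |(w,z)|\le r'\}$, the constraints $q\notin Q_0$ are inactive, and the following holds for all $u$:
\begin{itemize}
\item[(N1)] The $g_{u,q}$, $q\in Q_0$, do not depend on $w$. The function $f_u$ is strictly concave in $w$, and $D_wf_u(0)=0$.
\item[(N2)] If $k<s$, then $\partial_if_u<0$ and $\partial_ig_{u,q}>0$ for all $i\notin I$ and $q\in Q_0$.
\item[(N3)] For fixed $(w,z)$, the program in $v$ satisfies MFCQ at all its feasible points with $|v|\le r$. It has exactly one KKT point among them, and this is the unique minimizer among them. For $(w,z)=0$ this point is $v=0$.
\end{itemize}
Here (N1) and (N2) follow from Step~1, continuity, and the M-stationarity of $0$ for $F_u$. For (N3), choose first $r$, then $r'$, and then the neighborhood of $F$. The programs in question are small $C^2$-perturbations of the strongly stable one above. Their KKT points have values close to $f(0)$, whereas the feasible values on $|v|=r$ exceed $f(0)$ by a fixed amount. Thus minimizers are interior to the ball, and so they are KKT points.

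\step{Step 3: The stationary level.}
Put $c=c_j$ and $\rho=|w|^2+|z|^2$. Let $x=(v,w,z)\in W\cap\Sigma$ with $x\ne0$ and $G_u(x,c)=0$. We claim that $\rho(x)>0$, and that some $C^1$-field near $x$ which preserves $h$, supports and $\rho$ is inward at $(x,c)$.

The point $x$ is feasible and $f_u(x)\le f_u(0)$. Hence $\rho(x)>0$ by (N3). If $f_u(x)<f_u(0)$, or if $v$ is not the KKT point belonging to $(w,z)$, then (N3) and Motzkin's theorem provide a constant inward field in a $v$-direction.

So assume that $f_u(x)=f_u(0)$ and that $v$ is the minimizer belonging to $(w,z)$. If $z\ge0$, then by (N1) and (N2) the point $(0,w,z)$ satisfies the inequality constraints and has a value below $f_u(0)$. This contradicts the minimality of $v$. Hence $z_i<0$ for some $i$, and in particular $k<s$. There are two cases.
\begin{itemize}
\item $z_{i'}>0$ for some $i'$. The field $z_{i'}\partial_i-z_i\partial_{i'}$ preserves $\rho$, and it is inward by (N2).
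\item $z\le0$. By (N1) and (N2), the point $(v,0,0)$ is feasible. So (N2) and (N3) give
\[
f_u(v,0,z)>f_u(v,0,0)\ge f_u(0)=f_u(x).
\]
Thus $w\ne0$, and concavity yields $D_wf_u(x)w\le f_u(x)-f_u(v,0,z)<0$. The field $|w|^2\partial_i-z_i\,(0,w,0)$ preserves $\rho$, and it is inward by (N1) and (N2).
\end{itemize}
These fields change only those entries of $z$ which are nonzero at $x$, so they preserve supports near $x$. The claim is proved.

\step{Step 4: The control function.}
Choose $\varepsilon>0$ such that the balls $B_j=B(x^j,2\varepsilon)$ are disjoint, lie in the respective charts, and satisfy $B_j\cap\Sigma\subset W$. Fix $j$ again. Let $Z_1$ be the set of $(x,t)\in(B_j\cap\Sigma)\times\R$ with $G_u(x,t)=0$ for some $u$. Let $Z_2\subset Z_1$ consist of the points where, for some such $u$, no local field preserving $h$, supports and $\rho$ is inward. Both sets are closed, since $[0,1]$ is compact and being inward is an open condition.

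By Step~3, $(x^j,c)$ is the only point of $Z_1$ with $\rho=0$ and $t=c$, and no other point of $Z_2$ has $t=c$. By compactness, $x\to x^j$ on $Z_1$ as $\max\{\rho,|t-c|\}\to0$, and $\rho\to0$ on $Z_2$ as $t\to c$. Hence there are continuous, strictly increasing functions $\omega_1\le\omega_2$ on $[0,\infty)$, vanishing at zero, such that except at $(x^j,c)$
\begin{equation}\label{eq:moduli}
|x-x^j|<\omega_1\left(\max\{\rho(x),|t-c|\}\right)\ \mbox{ on }Z_1,\qquad
\omega_1(\rho(x))<\omega_2(|t-c|)\ \mbox{ on }Z_2 .
\end{equation}
On $B_j\times\R$ we put
\[
\pi(x,t)=\min\left\{\varepsilon,\ \max\left\{|x-x^j|,\ \omega_1(\rho(x)),\ \omega_2(|t-c|)\right\}\right\},
\]
and $\pi=\varepsilon$ outside these sets. Then $\pi$ is continuous and vanishes exactly at the points $(x^j,c_j)$.

Let $p=(x,t)\in\Omega\cap(\Sigma\times T)$ be a zero of $G_u$. If $p\in Z_1\setminus Z_2$ for some $j$, then by (\ref{eq:moduli}) the function $\pi$ depends only on $(\rho,t)$ near $p$, and there is an inward field preserving $h$, supports and $\rho$. In all other cases $\pi$ depends only on $t$ near $p$, and Lemma~\ref{lem:basic}(c) provides an inward field. Indeed, CC-MFCQ holds at $x$, and if $f_u(x)=\psi_u(t)$, then $x$ is not an FJ point because $p\ne(x^j,c_j)$ for all $j$. In either case, cutting off the field near $p$ makes it admissible.

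Lemma~\ref{lem:iso} now gives a homeomorphism of $\Omega$ which maps $E_0$ onto $E_1$. It preserves $\pi$ and $t$, and the $c_j$ are distinct. Hence it and its inverse extend continuously to $\R^n\times T$, fixing each $(x^j,c_j)$. Both $G_0$ and $G_1$ vanish at these points. Undoing the changes of variables of Step~1, we obtain (\ref{eq:equiv}) with $\psi=\psi_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
Proposition~\ref{prop:suff} with $T=\R$ gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial. For (ii)$\Rightarrow$(iii) we count stationary points, in the spirit of \cite{JW}. Let (ii) hold on an open neighborhood $\mathcal N$ of $F$ in which all feasible sets are compact. If $|P|>s$, regular data have empty feasible sets. Then $M=\emptyset$, and (iii) holds. So let $|P|\le s$.

Let $m$ be the number of levels $t$ near which the homotopy type of the lower level sets is not constant. By (ii), this number is the same for all data in $\mathcal N$.

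Regular data in $\mathcal N$ have finitely many M-stationary points. Their values can be made distinct by adding small bump functions to $f$ which are constant near these points. By Lemma~\ref{lem:basic}(b), this creates no new FJ points. For the resulting dense set of data, Lemma~\ref{lem:def} and Proposition~\ref{prop:LS} show that the homotopy type changes only at stationary levels. At each of them, the Euler characteristic jumps by $\pm\binom{n-k-1}{s-k}\ne0$. So these data have exactly $m$ M-stationary points, and $m$ is finite.

Now let $\wF\in\mathcal N$ be arbitrary. Its set of FJ points is compact, so by Lemma~\ref{lem:def} the objective takes at least $m$ values on it. Suppose that there are $m+1$ FJ points. For each such point $x$, choose $J\supset I_1(x)$ with $|J|=\max\{\|x\|_0,|P|\}\le s$. Then $x$ is an FJ point of $\NLP_J(\wF)$; for $|J|=|P|$ this holds because $|P|+1$ gradients in $\R^J$ are linearly dependent. By Lemma~\ref{lem:reg}, applied in disjoint neighborhoods, we can make all $m+1$ points nondegenerate KKT points of the respective programs. They persist, so all data in a nonempty open subset of $\mathcal N$ have at least $m+1$ M-stationary points. This contradicts the previous paragraph. Hence all data in $\mathcal N$ have exactly $m$ FJ points, with distinct values.

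Let $\bar x$ be an FJ point of $F$, and let $B(\bar x,2r)$ contain no other. By (E), a perturbation which is small on $B(\bar x,r)$ agrees there with a small perturbation supported in $B(\bar x,2r)$. The latter gives data in $\mathcal N$. These data have $m-1$ FJ points outside $B(\bar x,2r)$ and, by Lemma~\ref{lem:basic}(b), none with $r\le|x-\bar x|\le2r$. So they have exactly one in $B(\bar x,r)$. By Theorem~\ref{thm:main}, $\bar x$ is strongly stable and satisfies CC-MFCQ. Feasible points which are not FJ points satisfy CC-MFCQ by definition. This proves (iii).
\end{proof}

Finally, we describe the change of topology at a strongly stable point, which may be degenerate.

\begin{theorem}[Cell-attachment at strongly stable points]\label{thm:cell}
Let $M$ be compact and let CC-MFCQ hold on $M$. Suppose that $M_a^b$ contains exactly one M-stationary point $\bar x$, and that $\bar x$ is strongly stable with $a<f(\bar x)<b$ and $\|\bar x\|_0=k$. Then $M^b$ has the homotopy type of $M^a$ with $\binom{n-k-1}{s-k}$ cells of dimension $s-k+QI$ attached. If CC-LICQ fails at $\bar x$, this dimension is $s-k$.
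\end{theorem}

\begin{proof}
Take regular data $\wF$ near $F$. By Proposition~\ref{prop:suff}, $M^a$ and $M^b$ are homeomorphic to $\widetilde M^a$ and $\widetilde M^b$. The set $\widetilde M_a^b$ contains exactly one M-stationary point $\widetilde x$. Its value lies in $(a,b)$, and $\|\widetilde x\|_0=k$ by Lemma~\ref{lem:red}. In view of Proposition~\ref{prop:LS}, it remains to show that $\widetilde x$ has quadratic index $QI$ if $\wF$ is close enough to $F$.

Otherwise, there is a sequence of counterexamples which converges to $F$ in $C^2$ near $\bar x$. We may assume that the active set $Q_*$ of $\widetilde x$ is constant along it. By SS1 and Lemma~\ref{lem:basic}(b), we may also assume that the multipliers converge to a multiplier $(\lambda,\mu,\gamma)$ of $\bar x$. Then $Q_+(\mu)\subset Q_*\subset Q_0$.

Under CC-LICQ at $\bar x$, the tangent spaces at $\widetilde x$ converge to $\T(Q_*)$. By Remark~\ref{rem:index}, the index is eventually $QI$. If CC-LICQ fails, all accumulation points of unit tangent vectors lie in $\T(Q_*)$, where $D^2L(\bar x)$ is positive definite. Then the index is eventually $0=QI$. Both cases give a contradiction.
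\end{proof}

\end{document}
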